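\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Exact Maximal Number of Phase Transitions\\ in a Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear network with one output and $D\geq 2$ hidden layers is known to collapse to zero through a first-order phase transition as the weight decay grows. We show that the collapse can be the last of many transitions, and we determine exactly how many. Data whose input covariance has condition number at most $\kappa$ can produce $n\geq2$ transitions if and only if the input dimension is at least $n$ and $\kappa>\kappa_n$, where $\kappa_n$ is given by the extreme zeros of a Jacobi polynomial. For two hidden layers $\kappa_n=\cot^4(\pi/4n)$. At every fixed depth the maximal number of transitions grows like $\kappa^{1/4}$, with an explicit constant. The same threshold governs the coexistence of $n+1$ phases and the appearance of continuous transitions with exponent $1/(2n-1)$. We also locate the collapse for arbitrary data, and prove that the cascades persist in tanh, swish and GELU networks when the labels are small.
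\end{abstract}

The optimal training loss of a network, viewed as a function of the weight decay $\gamma$, behaves like a free energy. Its singular points are the values of $\gamma$ at which the trained model changes abruptly. Ziyin and Ueda \cite{zu}, building on the solution of Ziyin, Li and Meng \cite{zlm}, studied these points for linear networks with noisy neurons and a scalar output. They proved that the passage from feature learning to the zero network is of second order with one hidden layer and of first order with two or more. In the deep case their theorem asserts that this transition exists. It does not locate the transition, and it does not say whether the feature learning regime is a single phase.

Later work has gone in two directions. The first concerns the collapse itself. Chakravarty et al.\ \cite{landau} classified its order for other regularizers and activations, and Kim \cite{kim} showed that it is abrupt in all homogeneous networks of degree above two. The second concerns networks with several outputs, where Ersoy and Wiesner \cite{ew} observed cascades of transitions. Ladewig, Ersoy and Wiesner \cite{lew} computed these cascades when the input covariance is aligned with the input-output correlation; see also \cite{cjw} for deep matrix factorization. Each transition in that theory changes the rank of the model, so a single output gives a single transition.

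In this work, we count the transitions of the model of \cite{zu} with no alignment assumption. For every depth $D\geq 2$, all widths and all noise levels,
\begin{enumerate}
\item we locate the collapse and list every type of singularity that the optimal loss can have (Theorem~\ref{thm:types});
\item we prove that one explicit condition on the input spectrum is necessary and sufficient for each of the following to be possible (Theorem~\ref{thm:main}, our main result):
\begin{enumerate}
\item $n$ distinct phase transitions;
\item $n+1$ phases coexisting at one value of $\gamma$;
\item a continuous transition with order-parameter exponent $1/(2n-1)$;
\end{enumerate}
\item we deduce a sharp criterion for the two-phase picture to hold, and a $\kappa^{1/4}$ law for the maximal number of transitions (Theorem~\ref{thm:law});
\item we show that the first-order cascades also occur in nonlinear networks (Theorem~\ref{thm:nonlinear}).
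\end{enumerate}
Formal statements and full proofs are in Supplementary Section~\ref{app}.

\section*{Results}

\textbf{Formal framework}. Let the input $x\in\mathbb R^d$ and the label $y\in\mathbb R$ have finite second moments, with $\E[xy]\neq0$, and put $A_0=\E[xx^T]$. A network with hidden widths $d_1,\dots,d_D$ and parameters $\theta=(U,W^{(D)},\dots,W^{(1)})$ computes
\[
f_\theta(x)=U^T\,{\rm diag}(\epsilon^{(D)})\,W^{(D)}\cdots{\rm diag}(\epsilon^{(1)})\,W^{(1)}x .
\]
The noises $\epsilon^{(l)}_i$ have mean $1$ and variance $\sigma_l^2\geq0$, and are independent of each other and of the data. The free energy is
\begin{equation}\label{eq:loss}
L(\gamma)=\min_\theta\Big\{\E\,(f_\theta(x)-y)^2+\gamma\|\theta\|^2\Big\},\qquad \gamma>0,
\end{equation}
where $\|\theta\|^2$ is the sum of the squares of all weights. At a global minimum all layers have the same Frobenius norm $b$, which we take as the order parameter. Throughout,
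\[
s=\frac1D,\qquad \rho=\prod_{l=1}^D\Big(1+\frac{\sigma_l^2}{d_l}\Big).
\]

\begin{definition}\label{def:transition}
A phase transition is a point $\gamma_0>0$ at which $L$ is not real-analytic. It is of first order if $L'$ jumps at $\gamma_0$. It is a critical point of index $j\geq2$ if, near $\gamma_0$, $L$ is continuously differentiable, $b$ is unique and positive, and
\[
|b(\gamma)-b(\gamma_0)|\asymp|\gamma-\gamma_0|^{\frac1{2j-1}},\qquad -L''(\gamma)\asymp|\gamma-\gamma_0|^{-\frac{2j-2}{2j-1}} .
\]
We say that $m$ phases coexist at $\gamma_0$ if $b$ takes $m$ values on the set of global minima.
\end{definition}
A critical point is a second-order transition in the Ehrenfest sense used in \cite{zu}.

\begin{definition}
An eigenvalue of $A_0$ is active if $\E[xy]$ has a nonzero projection on its eigenspace. The spectrum of the data is the list $\mu=(a_i,w_i)_{i=1}^k$, where $a_1<\dots<a_k$ are the active eigenvalues and $w_i>0$ are the squared norms of these projections. Its condition number is $\kappa(\mu)=a_k/a_1$.
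\end{definition}
Since $\E[xy]$ lies in the range of $A_0$, we have $a_1>0$. Clearly $k\leq d$, and $\kappa(\mu)$ is at most the condition number of $A_0$. Every spectrum is realized in dimension $k$ by $x\sim N(0,{\rm diag}(a_i))$ and $y=\sum_i\sqrt{w_i}\,x_i/a_i$.

\textbf{Location of the collapse}. The zero network is the only global minimum exactly when $\gamma$ exceeds
\begin{equation}\label{eq:gstar}
\gamma_*=\left[\frac{1}{D\rho^{1-s}}\ \max_{\lambda>0}\ \lambda^{s}\,\E[xy]^T(A_0+\lambda I)^{-1}\E[xy]\right]^{\frac{D}{D+1}} .
\end{equation}
For $k=1$ the maximum is at $\lambda=a_1/(D-1)$, and one recovers the expression in Theorem~3 of \cite{zlm}. Equation~\eqref{eq:gstar} follows quickly once the effective loss is written as a Legendre transform. The harder question is what happens below $\gamma_*$.

\textbf{Counting the transitions}. Let $u_1<\dots<u_n$ be the zeros of the Jacobi polynomial $P_n^{(-s,\,s-1)}$, and set
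\begin{equation}\label{eq:kappan}
\kappa_n=\frac{(1-u_1)(1+u_n)}{(1+u_1)(1-u_n)} .
\end{equation}
Theorem~\ref{thm:main} says that $n\geq2$ transitions require $k\geq n$ and $\kappa(\mu)>\kappa_n$, and that neither requirement can be strengthened. The widths and the noise play no role. In particular, the collapse is the only transition for all data of condition number at most $\kappa$ if and only if
\begin{equation}\label{eq:unique}
\frac{(\kappa-1)^2}{\kappa}\leq\frac{8D^2}{D-1}.
\end{equation}
For fixed data, every depth $D\geq\kappa(\mu)/8$ therefore has just two phases. For fixed depth, the number of phases is unbounded; see Table~\ref{tab}. Every layer has rank one in all the nontrivial phases, so the new transitions are not changes of rank. What jumps is the strength of the ridge penalty that the network effectively applies to the data.

\begin{table}[t]
\centering
\begin{tabular}{c|ccccc}
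number of transitions $n$ & $2$ & $3$ & $4$ & $5$ & $n\to\infty$\\ \hline
threshold $\kappa_n=\cot^4(\pi/4n)$ & $33.97$ & $193.99$ & $638.8$ & $1589$ & $\sim(4n/\pi)^4$
\end{tabular}
\caption{The condition number that must be exceeded for a net with two hidden layers to have $n$ transitions.}
\label{tab}
\end{table}

\textbf{Continuous transitions in deep networks}. In the classifications of \cite{zu,landau}, weight decay gives a continuous collapse of a linear net only when there is one hidden layer. Away from the collapse, depth no longer determines the order. For suitably tuned data, every depth $D\geq2$ has critical points of every index, and the condition number needed for index $n$ is again $\kappa_n$.

\textbf{Idea of the proof}. The data enter through $S(\lambda)=\sum_i w_i/(a_i+\lambda)$. If $S$ were exactly the power $\lambda^{-s}$, all values of $b$ would coexist at one $\gamma$. A finite spectrum can imitate this power law through Gaussian quadrature, and perturbing the imitation produces the cascades. The quadrature rule, which gives the Pad\'e approximant of $\lambda^{-s}$, is classical; see \cite{an}. The main work is to prove that no other spectrum does better, even though its transitions may occur at unrelated values of $\gamma$. We minimize the condition number over a closed set of spectra that contains all those with $n$ transitions. A rule of signs, applied to the Lagrange multiplier, then forces all the transitions of a minimizer to merge into one, and this identifies the minimizer.

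Counting the zeros of a dual function is a standard technique in the theory of Chebyshev systems \cite{ks}. The step that forces the merging is Lemma~\ref{lem:key}. Related counting problems include the modes of a Gaussian mixture with bounded means \cite{kk} and the kinks of the Lasso path \cite{my}.

\section*{Discussion}

Depth decides the order of the collapse, while depth and conditioning together decide how many transitions can precede it. Our results concern global minima and scalar outputs. For nonlinear networks we prove only a lower bound, and only for small labels. Three questions remain open here:
\begin{enumerate}
\item With several outputs and unaligned data, how do the transitions found here interact with the changes of rank studied in \cite{lew}?
\item How many transitions does a typical spectrum have, as opposed to an extremal one?
\item Does any quantity play the role of $\kappa$ in an upper bound for nonlinear networks?
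\end{enumerate}

\clearpage
\appendix
\section{Main Results}\label{app}

\subsection{Theorem Statements}
In all statements, the depth $D\geq2$, the widths $d_l\geq1$ and the variances $\sigma_l^2\geq0$ are arbitrary and fixed.

\begin{theorem}\label{thm:types}
Let $\gamma_*$ be given by Eq.~\eqref{eq:gstar}. The origin is the only global minimum for $\gamma>\gamma_*$, and it is not a global minimum for $\gamma<\gamma_*$. There is a first-order transition at $\gamma_*$. Every other transition lies in $(0,\gamma_*)$ and is either of first order or a critical point of some index $j\geq2$. A transition is of first order exactly when at least two phases coexist, and $L'$ then drops by $(D+1)(b_{\max}^2-b_{\min}^2)$.
\end{theorem}

Let $\mathcal D(k,\kappa)$ be the class of data with at most $k$ active eigenvalues and $\kappa(\mu)\leq\kappa$. The following is our main theorem.

\begin{theorem}\label{thm:main}
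Let $n\geq2$, and let $\kappa_n$ be given by Eq.~\eqref{eq:kappan}. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $k\geq n$ and $\kappa>\kappa_n$;
\item[\rm(ii)] some data in $\mathcal D(k,\kappa)$ give at least $n$ phase transitions;
\item[\rm(iii)] some data in $\mathcal D(k,\kappa)$ give exactly $n$ phase transitions, all of first order;
\item[\rm(iv)] for some data in $\mathcal D(k,\kappa)$, at least $n+1$ phases coexist at one value of $\gamma$;
\item[\rm(v)] some data in $\mathcal D(k,\kappa)$ give a critical point of index $n$.
\end{enumerate}
The examples can be taken to have Gaussian inputs in $\mathbb R^n$ and linear labels.
\end{theorem}

Zeros of consecutive orthogonal polynomials interlace \cite[Theorem 3.3.2]{sz}, so $1=\kappa_1<\kappa_2<\cdots$. The maximal number of transitions over $\mathcal D(k,\kappa)$ is therefore exactly
\[
\min\{k,N_D(\kappa)\},\qquad\text{where}\quad N_D(\kappa)=1+\#\{n\geq2:\kappa_n<\kappa\}.
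\]

\begin{theorem}\label{thm:law}
{\rm(a)} $N_D(\kappa)=1$ if and only if Eq.~\eqref{eq:unique} holds.

{\rm(b)} For $D=2$, we have $\kappa_n=\cot^4\frac{\pi}{4n}$, and $N_2(\kappa)=\big\lceil \pi/(4\arctan\kappa^{-1/4})\big\rceil-1$ for all $\kappa>1$.

{\rm(c)} Let ${\rm j}_\alpha$ be the first positive zero of the Bessel function $J_\alpha$. As $\kappa\to\infty$,
\[
N_D(\kappa)\sim\tfrac12\sqrt{{\rm j}_{-1/D}\;{\rm j}_{1/D-1}}\ \kappa^{1/4}.
\]
\end{theorem}

For an activation $\phi$, define $L$ by Eq.~\eqref{eq:loss} with $f_\theta(x)=U^Tx^{(D)}$, where $x^{(0)}=x$ and $x^{(l)}={\rm diag}(\epsilon^{(l)})\,\phi(W^{(l)}x^{(l-1)})$.

\begin{theorem}\label{thm:nonlinear}
Let $\phi$ be Lipschitz and differentiable at $0$, with $\phi(0)=0$ and $\phi'(0)\neq0$. Suppose that the linear net has $n$ first-order transitions on the data $(x,y)$. Then, for all sufficiently small $\delta>0$, the net with activation $\phi$ has at least $n$ first-order transitions on the data $(x,\delta y)$.
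\end{theorem}
This covers tanh, swish and GELU. By Theorem~\ref{thm:main}, each such architecture has at least $N_D(\kappa)$ first-order transitions on some Gaussian data of condition number at most $\kappa$.

\subsection{The Effective Loss}
Define
\[
S(\lambda)=\sum_{i=1}^k\frac{w_i}{a_i+\lambda},\qquad H(z)=S(z^{-D})=\sum_{i=1}^k\frac{w_iz^D}{1+a_iz^D},\qquad \Phi(\tau)=\max_{z\geq0}\,[H(z)-\tau z].
\]
For $\tau>0$, let $\mathcal M(\tau)$ be the set of maximizers. The next lemma recasts the effective loss of \cite{zu,zlm} as a Legendre transform. Its first step, Eq.~\eqref{eq:v}, appears in \cite{landau}; see also \cite{ma}. We include the short proof.

\begin{lemma}\label{lem:reduce}
With $\tau=D\rho^{1-s}\gamma^{1+s}$, we have $L(\gamma)=\E[y^2]-\Phi(\tau)/\rho$. At a global minimum all layers have the same norm $b$, and they have rank one if $b>0$. The values of $b$ that occur are given by $b^2=(\gamma/\rho)^sz$ with $z\in\mathcal M(\tau)$.
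\end{lemma}
\textit{Proof}. Let $v^T=U^TW^{(D)}\cdots W^{(1)}$, so that $\E[yf_\theta]=v^T\E[xy]$. Condition on everything except $\epsilon^{(l)}$ and write $f_\theta=\sum_i\epsilon^{(l)}_it_i$. The conditional second moment is
\[
\Big(\sum_it_i\Big)^2+\sigma_l^2\sum_it_i^2\geq\Big(1+\frac{\sigma_l^2}{d_l}\Big)\Big(\sum_it_i\Big)^2,
\]
and $\sum_it_i$ is the output with the noise of layer $l$ removed. Removing the noises one layer at a time gives $\E[f_\theta^2]\geq\rho\,v^TA_0v$. Also, $\|v\|$ is at most the product of the norms of the layers, so $\|\theta\|^2\geq(D+1)\|v\|^{2/(D+1)}$ by the AM--GM inequality. Equality in the latter bound forces all layers to have norm $b=\|v\|^{1/(D+1)}$, and to have rank one if $v\neq0$.

Let $e_l=d_l^{-1/2}(1,\dots,1)^T$. Both bounds are attained by $U=be_D$, $W^{(l)}=be_le_{l-1}^T$ and $W^{(1)}=be_1v^T/\|v\|$, or by $\theta=0$ if $v=0$. Hence
\begin{equation}\label{eq:v}
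L(\gamma)=\E[y^2]+\min_v\Big\{\rho\,v^TA_0v-2v^T\E[xy]+(D+1)\gamma\|v\|^{\frac2{D+1}}\Big\}.
\end{equation}
For $t>0$ we have $(D+1)\|v\|^{2/(D+1)}\leq t^{-D}\|v\|^2+Dt$, with equality exactly when $t=b^2$. We may thus substitute the right-hand side and minimize jointly over $(v,t)$, giving the pair $(0,0)$ the value $0$. For fixed $t>0$, the minimum over $v$ is
\[
-\E[xy]^T(\rho A_0+\gamma t^{-D}I)^{-1}\E[xy]+\gamma Dt=-\rho^{-1}[H(z)-\tau z],\qquad z=(\rho/\gamma)^st .
\]
The pair $(0,0)$ corresponds to $z=0$. $\square$

Multiplying all $a_i$ by one positive constant and all $w_i$ by another is called a \emph{rescaling}. It replaces $H(z)$ by $\alpha H(\beta z)$ for some $\alpha,\beta>0$, so it preserves $\kappa(\mu)$ and the number and types of the transitions.

\subsection{Proof of Theorem~\ref{thm:types}}
\textit{Proof}. The function $H$ is bounded, analytic on $(0,\infty)$, and $O(z^D)$ at $0$. It follows that $\mathcal M(\tau)$ is finite, and that as $\tau\to\tau_0$ the points of $\mathcal M(\tau)$ approach $\mathcal M(\tau_0)$. It also follows that the maximum
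\[
\tau_*=\max_{z>0}\frac{H(z)}z=\max_{\lambda>0}\lambda^sS(\lambda)
\]
is attained. We have $\mathcal M(\tau)=\{0\}$ for $\tau>\tau_*$ and $0\notin\mathcal M(\tau)$ for $\tau<\tau_*$, while $\mathcal M(\tau_*)$ contains both $0$ and a positive point. By Lemma~\ref{lem:reduce}, $\tau_*$ corresponds to $\gamma_*$.

The convex function $\Phi$ has left derivative $-\max\mathcal M(\tau)$ and right derivative $-\min\mathcal M(\tau)$. Since $\rho^{-1}z\,d\tau/d\gamma=(D+1)b^2$, the left and right derivatives of $L$ are $(D+1)b_{\max}^2$ and $(D+1)b_{\min}^2$. This proves the claims about first-order transitions.

For a positive $z_0\in\mathcal M(\tau_0)$, the function $H(z)-\tau_0z-\Phi(\tau_0)$ vanishes at $z_0$ to some finite even order, which we denote by $2j(z_0)$. It remains to treat the case $\mathcal M(\tau_0)=\{z_0\}$. Put $j=j(z_0)$. Near $z_0$, $H''(z)\sim-C_0(z-z_0)^{2j-2}$ with $C_0>0$, so $H'$ is strictly decreasing there. For $\tau$ near $\tau_0$, the maximizer is thus the unique nearby solution $z(\tau)$ of $H'(z)=\tau$. If $j=1$, then $z(\tau)$ and $L$ are analytic. If $j\geq2$, then $|z(\tau)-z_0|\asymp|\tau-\tau_0|^{1/(2j-1)}$, and $z'(\tau)=1/H''(z(\tau))$ for $\tau\ne\tau_0$. As $L'=(D+1)b^2$ and $b^2=(\gamma/\rho)^sz$, this is a critical point of index $j$. $\square$

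Set $j(0)=1$, and define the \emph{multiplicity} of $\tau$ by
\begin{equation}\label{eq:mult}
\omega(\tau)=\sum_{z\in\mathcal M(\tau)}j(z)-1 .
\end{equation}
The proof shows that the transitions are exactly the points with $\omega(\tau)\geq1$.

\subsection{Two Lemmas on Zeros}
Let $Z(G)$ be the number of zeros of $G$ in $(0,\infty)$, counted with multiplicity. Let $V(\psi)$ be the number of sign changes of $\psi$ on $(0,\infty)$, ignoring zero values. We use Laguerre's rule of signs \cite[Part V, Chapter 1]{ps}: if $\psi$ is piecewise continuous and not almost everywhere zero, and $G(a)=\int_0^\infty e^{-at}\psi(t)\,dt$ converges absolutely for all $a>0$, then $Z(G)\leq V(\psi)$.

In both lemmas, $0<\lambda_1<\dots<\lambda_C$.

\begin{lemma}\label{lem:signs}
Let $p\geq2$ and $n_1,\dots,n_C\geq0$ be integers, let $\psi$ be bounded and piecewise continuous, and let
\[
G(a)=\sum_{c=1}^C\sum_{r=0}^{n_c-1}\frac{\beta_{cr}}{(a+\lambda_c)^{p+r}}+\int_0^\infty\frac{\psi(\lambda)}{(a+\lambda)^p}\,d\lambda .
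\]
If $\psi=0$ and $G\not\equiv0$, then $Z(G)\leq\sum_cn_c-1$. If $\psi$ is not almost everywhere zero, then
\[
Z(G)\leq\sum_cn_c+V\Big(\psi(\lambda)\prod_c(\lambda-\lambda_c)^{n_c}\Big).
\]
\end{lemma}
\textit{Proof}. We have $G(a)=\int_0^\infty e^{-at}t^{p-1}E(t)\,dt$, where
\[
E(t)=\sum_cP_c(t)e^{-\lambda_ct}+\frac1{(p-1)!}\int_0^\infty\psi(\lambda)e^{-\lambda t}\,d\lambda
\]
and $P_c$ is a polynomial of degree less than $n_c$. By Laguerre's rule, it suffices to bound $Z(E)$. By Rolle's theorem, each operator $\frac d{dt}+\lambda_c$ lowers the number of zeros by at most one. If $\psi=0$, at most $\sum n_c-1$ such operators turn $E$ into a nonzero multiple of one exponential. Otherwise, apply $\prod_c(\frac d{dt}+\lambda_c)^{n_c}$. The result is a nonzero multiple of the Laplace transform of $\psi(\lambda)\prod_c(\lambda-\lambda_c)^{n_c}$, and Laguerre's rule applies again. $\square$

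\begin{lemma}\label{lem:key}
Let $m_1,\dots,m_C\geq1$ and $M=\sum_cm_c$. Let
\[
g(a)=\sum_{c=1}^Cg_c(a)+\frac{\beta}{a+\lambda_C}\not\equiv0,\qquad g_c\in{\rm span}\{(a+\lambda_c)^{-r}:2\leq r\leq m_c+1\}.
\]
Then $Z(g)\leq M$, and equality implies $\beta\neq0$. If equality holds and $C\geq2$, then $g_1$ is nonzero and has the same sign at all positive zeros of $g$.
\end{lemma}
\textit{Proof}. Write $\beta/(a+\lambda_C)=\int_{\lambda_C}^\infty\beta(a+\lambda)^{-2}d\lambda$. Lemma~\ref{lem:signs} with $p=2$ and $n_c=m_c$ gives $Z(g)\leq M$, and $Z(g)\leq M-1$ if $\beta=0$.

Now let $Z(g)=M$ and $C\geq2$, and fix a positive zero $a_0$ of $g$. We divide this zero out. Put
\[
\chi_a(\lambda)=\Big(\frac{a_0+\lambda}{a+\lambda}\Big)^2,\qquad\text{so that}\qquad \chi_a'(\lambda)=2(a-a_0)\frac{a_0+\lambda}{(a+\lambda)^3}.
\]
The function $a\mapsto g_c(a)-g_c(a_0)\chi_a(\lambda_c)$ is a polynomial of degree at most $m_c-1$ divided by $(a+\lambda_c)^{m_c+1}$, and it vanishes at $a_0$. It therefore equals $(a-a_0)\tilde g_c(a)$, with $\tilde g_c\in{\rm span}\{(a+\lambda_c)^{-r}:3\leq r\leq m_c+1\}$. Next define
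\[
B(\lambda)=\begin{cases}0,&\lambda<\lambda_1;\\ g_1(a_0)+\dots+g_c(a_0),&\lambda_c<\lambda<\lambda_{c+1};\\ -\beta/(a_0+\lambda),&\lambda>\lambda_C,\end{cases}
\]
and set $B(\lambda_c)=0$. The function $B$ jumps by $g_c(a_0)$ across each $\lambda_c$; for $c=C$ this uses $g(a_0)=0$. It tends to $0$ at infinity, and $B'(\lambda)=\beta/(a_0+\lambda)^2$ for $\lambda>\lambda_C$. Integration by parts gives
\[
\sum_cg_c(a_0)\chi_a(\lambda_c)+\frac\beta{a+\lambda_C}=-\int_0^\infty B(\lambda)\chi_a'(\lambda)\,d\lambda .
\]
Consequently,
\[
\frac{g(a)}{a-a_0}=\sum_c\tilde g_c(a)+\int_0^\infty\frac{\psi(\lambda)}{(a+\lambda)^3}\,d\lambda,\qquad\psi(\lambda)=-2(a_0+\lambda)B(\lambda).
\]
Here $\psi$ is bounded and equals $2\beta\neq0$ for $\lambda>\lambda_C$.

The left-hand side has $M-1$ positive zeros. Apply Lemma~\ref{lem:signs} with $p=3$ and $n_c=m_c-1$, so that $\sum n_c=M-C$. With $\Pi(\lambda)=\prod_c(\lambda-\lambda_c)^{m_c-1}$, we obtain $V(\psi\Pi)\geq C-1$. On each of the $C$ intervals $(\lambda_1,\lambda_2),\dots,(\lambda_C,\infty)$, the function $\psi\Pi$ is either identically zero or of one strict sign, and it vanishes elsewhere. It must therefore be nonzero on all of them, with alternating signs. Its sign on $(\lambda_1,\lambda_2)$ is thus that of $(-1)^{C-1}\beta$. On that interval $B=g_1(a_0)$, and $\Pi$ does not depend on $a_0$. Hence $g_1(a_0)$ is nonzero, with a sign that does not depend on $a_0$. $\square$

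\subsection{The Extremal Spectrum}
We first construct spectra that imitate the power law. The argument is the usual one for Gaussian quadrature.

\begin{lemma}\label{lem:gauss}
For any $\lambda_1,\dots,\lambda_n>0$, not necessarily distinct, there is a spectrum with $n$ eigenvalues, depending continuously on the $\lambda_j$, such that
\begin{equation}\label{eq:gauss}
\lambda^{-s}-S(\lambda)=Q(\lambda)\prod_{j=1}^n(\lambda-\lambda_j)^2
\end{equation}
with $Q$ analytic and positive on $(0,\infty)$. When all $\lambda_j=1$, we call this spectrum $\mu_n^*$. It satisfies $\kappa(\mu_n^*)=\kappa_n$.
\end{lemma}
\textit{Proof}. Let $d\nu=\pi^{-1}\sin(\pi s)\,a^{-s}da$ on $(0,\infty)$, so that $\int d\nu/(a+\lambda)=\lambda^{-s}$. Let $\Omega(a)=\prod_j(a+\lambda_j)^2$. The measure $(1+a)^{2n-1}\Omega^{-1}d\nu$ is finite. Transport it to $(-1,1)$ by $u=(1-a)/(1+a)$, and take its $n$-point Gauss rule \cite[Section 3.4]{sz}. This rule has distinct nodes in $(-1,1)$ and positive weights, is exact up to degree $2n-1$, and depends continuously on the moments.

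If $P$ is a polynomial of degree at most $2n-1$, then $P(a)/(1+a)^{2n-1}$ is a polynomial in $u$ of degree at most $2n-1$. We thus obtain distinct $a_i>0$ and weights $w_i>0$ with
\[
\int\frac P\Omega\,d\nu=\sum_{i=1}^nw_i\frac{P(a_i)}{\Omega(a_i)}\qquad(\deg P\leq2n-1).
\]
Let $p(a)=\prod_i(a-a_i)$, and take $P(a)=[\Omega(a)-\Omega(-\lambda)p(a)^2/p(-\lambda)^2]/(a+\lambda)$. This gives
\[
\lambda^{-s}-S(\lambda)=\frac{\Omega(-\lambda)}{p(-\lambda)^2}\int\frac{p(a)^2}{(a+\lambda)\Omega(a)}\,d\nu(a),
\]
which is Eq.~\eqref{eq:gauss}. When all $\lambda_j=1$, the transported measure is proportional to $(1-u)^{-s}(1+u)^{s-1}du$. The nodes are then the zeros of $P_n^{(-s,s-1)}$, and $a=(1-u)/(1+u)$ gives $\kappa(\mu_n^*)=\kappa_n$. $\square$

To prove that $\mu_n^*$ is extremal, we introduce
\[
h(\lambda)=sS(\lambda)+\lambda S'(\lambda)=\sum_iw_iK(\lambda,a_i),\qquad K(\lambda,a)=\frac{sa-(1-s)\lambda}{(a+\lambda)^2}.
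\]
Direct differentiation gives
\begin{align}
\partial_\lambda^rK(\lambda,a)&=(-1)^rr!\left[\frac{s+r}{(a+\lambda)^{r+1}}-\frac{(r+1)\lambda}{(a+\lambda)^{r+2}}\right]\qquad(r\geq0),\label{eq:K}\\
h'(\lambda)&=\sum_iw_i\left[\frac{1-s}{(\lambda+a_i)^2}-\frac{2a_i}{(\lambda+a_i)^3}\right].\label{eq:hprime}
\end{align}
The signs of the individual terms show that the positive zeros of $h$ lie in $\frac s{1-s}[a_1,a_k]$, and that those of $h'$ lie in $\frac{1+s}{1-s}[a_1,a_k]$.

We call a spectrum \emph{$n$-oscillating} if there is $\eta>0$ such that $h(\eta)=0$ and $h'$ has at least $2n-2$ zeros in $(0,\eta]$, counted with multiplicity. This property is invariant under rescaling.

\begin{lemma}\label{lem:extremal}
Let $n\geq2$. An $n$-oscillating spectrum has at least $n$ eigenvalues, and its condition number is at least $\kappa_n$. If its condition number equals $\kappa_n$, then it is a rescaling of $\mu_n^*$.
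\end{lemma}
\textit{Proof}. \textit{Step 1: the number of eigenvalues.} Consider an $n$-oscillating spectrum with $k$ eigenvalues, and let $M\geq 2n-2$ be the number of zeros of $h'$ in $(0,\eta]$. Apply Lemma~\ref{lem:signs} to Eq.~\eqref{eq:hprime}, with the roles of $a$ and $\lambda$ exchanged, $p=2$ and all $n_c=2$. This gives $Z(h')\leq2k-1$. Since $h(\eta)=0=h(\infty)$, one zero of $h'$ lies beyond $\eta$. Hence
\begin{equation}\label{eq:M}
2n-2\leq M\leq2k-2,
\end{equation}
and in particular $k\geq n$.

\textit{Step 2: a minimizer exists.} Let $\mu_0$ be $n$-oscillating with $k_0$ eigenvalues. We minimize $\kappa(\mu)$ over all $n$-oscillating spectra with at most $k_0$ eigenvalues. Rescale a minimizing sequence so that $a_1=1$ and $\sum w_i=1$. The eigenvalues, the points $\eta$ and the zeros of $h'$ then stay in a compact subset of $(0,\infty)$. Pass to a subsequence along which the eigenvalues, the weights, $\eta$, and $2n-2$ zeros of $h'$ in $(0,\eta]$ all converge. In the limit, discard zero weights and merge equal eigenvalues. This cannot increase the condition number. The functions $h$ converge locally uniformly on ${\rm Re}\,\lambda>0$, and the limit is not constant. By Hurwitz's theorem, the limit spectrum is $n$-oscillating, and so it is a minimizer.

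\textit{Step 3: Lagrange multipliers.} Let $\mu=(a_i,w_i)_{i=1}^k$ be any minimizer, and fix its $\eta$. Let $\lambda_1<\dots<\lambda_C$ be \emph{all} the zeros of $h'$ in $(0,\eta]$, with \emph{exact} multiplicities $m_c$, so that $M=\sum m_c$. We treat $w_i$, $a_i$ and $\lambda_c$ as variables. If $\eta>\lambda_C$, then $\eta$ is one more variable. Otherwise we keep $\eta$ equal to $\lambda_C$. Every nearby solution of
\[
h^{(r)}(\lambda_c)=0\quad(1\leq c\leq C,\ 1\leq r\leq m_c),\qquad h(\eta)=0
\]
is an $n$-oscillating spectrum with $k$ eigenvalues. So $\mu$ is a local minimum of $\log(a_k/a_1)$ under these constraints. The gradients of the objective and of the constraints are therefore linearly dependent. That is, there are numbers $\alpha_0,\alpha_{cr},\alpha$, not all zero, for which
\[
\alpha_0\log\frac{a_k}{a_1}+\sum_{c}\sum_{r=1}^{m_c}\alpha_{cr}h^{(r)}(\lambda_c)+\alpha\,h(\eta)
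\]
is stationary. We allow $\alpha_0=0$. Since $k\geq2$, the objective has a nonzero gradient, and so the $\alpha_{cr}$ and $\alpha$ are not all zero.

Differentiating in $\lambda_c$ gives $\alpha_{cm_c}h^{(m_c+1)}(\lambda_c)=0$. This is also true when $c=C$ and $\eta=\lambda_C$, because $h'(\lambda_C)=0$. As the multiplicities are exact, $\alpha_{cm_c}=0$ for every $c$. If $\eta>\lambda_C$, then $h'(\eta)\neq0$, and differentiating in $\eta$ gives $\alpha=0$. In both cases, the derivatives in $w_i$ and $a_i$ show that
\[
g(a)=\sum_c\sum_{r=1}^{m_c-1}\alpha_{cr}\,\partial_\lambda^rK(\lambda_c,a)+\alpha K(\lambda_C,a)
\]
satisfies $g(a_i)=0$ for all $i$, and $g'(a_i)=0$ for $1<i<k$. Thus $Z(g)\geq2k-2$.

\textit{Step 4: the zeros merge.} By Eq.~\eqref{eq:K}, $\partial_\lambda^rK(\lambda_c,\cdot)$ has a single pole, of exact order $r+2$, at $-\lambda_c$. These functions are linearly independent, so $g\not\equiv0$. The same equation shows that $g$ has the form required in Lemma~\ref{lem:key}, with $\beta=s\alpha$. That lemma and Eq.~\eqref{eq:M} give
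\[
2k-2\leq Z(g)\leq M\leq2k-2 .
\]
Hence $Z(g)=M=2k-2$ and $\alpha\neq0$. In particular, $\eta=\lambda_C$.

Suppose that $C\geq2$. By Lemma~\ref{lem:key}, the function $g_1=\sum_{r}\alpha_{1r}\partial_\lambda^rK(\lambda_1,\cdot)$ has one strict sign at all of $a_1,\dots,a_k$. But the $w_i$ are positive, and
\[
\sum_iw_ig_1(a_i)=\sum_{r=1}^{m_1-1}\alpha_{1r}h^{(r)}(\lambda_1)=0 .
\]
This is a contradiction, so $C=1$.

\textit{Step 5: identification.} We now know that $h$ vanishes to order $2k-1$ at $\eta$. Since $(\lambda^sS)'=\lambda^{s-1}h$, a rescaling gives $\eta=1$ and $S(\lambda)=\lambda^{-s}+O((\lambda-1)^{2k})$. By Lemma~\ref{lem:gauss}, the function $S$ of $\mu_k^*$ has the same expansion. The difference of the two is a rational function whose numerator has degree at most $2k-1$ and vanishes to order $2k$. It is therefore zero.

Every minimizer is thus a rescaling of $\mu_k^*$ for some $k\geq n$, and $\kappa(\mu_0)\geq\kappa_k\geq\kappa_n$. If $\kappa(\mu_0)=\kappa_n$, then $\mu_0$ is itself a minimizer. Because $\kappa_k$ is strictly increasing in $k$, it is a rescaling of $\mu_n^*$. $\square$

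\subsection{Proof of Theorem~\ref{thm:main}}
\textit{Proof}. \textit{Necessity.} We first show that a spectrum with $\sum_\tau\omega(\tau)\geq n$ is $n$-oscillating. For $\lambda=z^{-D}$,
\[
H(z)-zH'(z)=Dh(\lambda),\qquad -zH''(z)=Dh'(\lambda)\frac{d\lambda}{dz}.
\]
So the positive zeros of $H''$ and of $h'$ correspond, with their multiplicities. Let $z_*$ be the smallest positive point of $\mathcal M(\tau_*)$, and put $\eta=z_*^{-D}$. Since $H(z_*)=\tau_*z_*$ and $H'(z_*)=\tau_*$, we have $h(\eta)=0$. It remains to find $2n-2$ zeros of $H''$ in $[z_*,\infty)$.

For $\tau\leq\tau_*$, let $I_\tau$ be the convex hull of $\mathcal M(\tau)\setminus\{0\}$. Let $\tau<\tau'\leq\tau_*$, and let $z\in\mathcal M(\tau)$ and $z'\in\mathcal M(\tau')$ be positive. Adding the two optimality inequalities gives $(\tau'-\tau)(z-z')\geq0$. Moreover $z\neq z'$, because $H'(z)=\tau\neq\tau'=H'(z')$. The intervals $I_\tau$ are therefore disjoint and contained in $[z_*,\infty)$.

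The function $H(z)-\tau z-\Phi(\tau)$ has $2\sum j(z)$ zeros in $I_\tau$, where the sum runs over the positive maximizers. By Rolle's theorem and Eq.~\eqref{eq:mult}, $H''$ has at least $2\omega(\tau)$ zeros in $I_\tau$ when $\tau<\tau_*$, and at least $2\omega(\tau_*)-2$ zeros in $I_{\tau_*}$. The total is at least $2n-2$, as claimed. Together with Lemma~\ref{lem:extremal}, this also shows that
\begin{equation}\label{eq:sumrule}
\sum_\tau\omega(\tau)\leq\text{the number of active eigenvalues}.
\end{equation}

Data as in any of (ii)--(v) satisfy $\sum_\tau\omega(\tau)\geq n$. In case (v), the critical point contributes $n-1$ and the collapse contributes at least $1$. Lemma~\ref{lem:extremal} now gives (i), unless the spectrum is a rescaling of $\mu_n^*$. For $\mu_n^*$, Eq.~\eqref{eq:gauss} gives $\tau_*=1$, $\mathcal M(1)=\{0,1\}$ and $\omega(1)=n$. By Eq.~\eqref{eq:sumrule}, this is its only transition. It is of first order, with two coexisting phases, so $\mu_n^*$ is not an example for any of (ii)--(v). Hence each of (ii)--(v) implies (i).

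\textit{Sufficiency.} Assume (i). Every spectrum with $n$ eigenvalues that is close enough to $\mu_n^*$ is realized by Gaussian data in $\mathcal D(k,\kappa)$. Since (iii) implies (ii), it suffices to find examples for (iii), (iv) and (v) arbitrarily close to $\mu_n^*$.

\textit{Example for (iv).} Take $z_1<\dots<z_n$ close to $1$, put $z_0=0$, and apply Lemma~\ref{lem:gauss} with $\lambda_j=z_j^{-D}$. Then $H(z)\leq z$, with equality exactly at $z_0,\dots,z_n$. So $n+1$ phases coexist at $\tau=1$.

\textit{Example for (iii).} We split the transition just constructed. The Cauchy matrix with entries $1/(a_i+\lambda_j)$ is invertible. There are thus real $\dot w_i$ such that $R(z)=\sum_i\dot w_iz^D/(1+a_iz^D)$ satisfies $R(z_j)=-z_j^2$ for $j=0,\dots,n$. Replace $w_i$ by $w_i+\delta\dot w_i$ for a small $\delta>0$, and take $\tau=1-\delta t$ with $t\in[0,2z_n]$. The function to be maximized becomes
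\[
[H(z)-z]+\delta\,[R(z)+tz].
\]
Choose disjoint closed neighborhoods $B_j$ of the $z_j$ in $[0,\infty)$. As $\delta\to0$, all maximizers approach $\{z_0,\dots,z_n\}$, uniformly in $t$, and so they lie in $\bigcup_jB_j$ for small $\delta$.

At $t=2z_j$, comparison with $z_j$ shows that any maximizer $z$ satisfies $R(z)+tz\geq z_j^2$. On the other hand, $R(z_l)+tz_l=z_j^2-(z_l-z_j)^2$. For small $\delta$, all maximizers at $t=2z_j$ therefore lie in $B_j$.

Now fix $j\geq1$ and consider $t\in[2z_{j-1},2z_j]$. The values of $t$ with a maximizer in $B_j$ form a nonempty closed set. So do the values with a maximizer in some other $B_l$. These two sets cover the interval, so they meet, and they do not meet at an endpoint. Two phases coexist at a common point. This gives $n$ distinct first-order transitions, and Eq.~\eqref{eq:sumrule} excludes any others.

\textit{Example for (v).} The map $(w_i,a_i)_{i=1}^n\mapsto(S^{(r)}(1))_{r=0}^{2n-1}$ has an invertible differential at $\mu_n^*$. Indeed, a vector in its kernel gives a rational function
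\[
\sum_i\left[\frac{\dot w_i}{\lambda+a_i}-\frac{w_i\dot a_i}{(\lambda+a_i)^2}\right]
\]
whose numerator has degree at most $2n-1$ and vanishes to order $2n$, which forces $\dot w=\dot a=0$. By the inverse function theorem, for small $\delta>0$ there are spectra, tending to $\mu_n^*$ as $\delta\to0$, with $S_\delta(\lambda)=\lambda^{-s}+\delta+O((\lambda-1)^{2n})$. Equivalently,
\[
H_\delta(z)-z=\delta+O((z-1)^{2n}).
\]
We check that $z=1$ is the only maximizer of $H_\delta(z)-z$ for small $\delta$. By Eq.~\eqref{eq:gauss}, $H_0^{(2n)}(1)<0$. So $H_\delta^{(2n)}<0$ on a fixed neighborhood of $1$, where Taylor's theorem gives $H_\delta(z)-z<\delta$ for $z\neq1$. On a fixed neighborhood of $0$ we have $H_\delta(z)\leq z$, because $H_\delta(z)=O(z^D)$ uniformly in $\delta$. Outside these two neighborhoods, $H_0(z)-z$ is bounded above by a negative constant, and $H_\delta\to H_0$ uniformly. Hence $\mathcal M(1)=\{1\}$ and $j(1)=n$. By the proof of Theorem~\ref{thm:types}, this is a critical point of index $n$. $\square$

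\begin{remark}
Ref.~\cite{landau} also considers the penalty $\gamma(\|U\|^q+\sum_l\|W^{(l)}\|_F^q)$, and finds a first-order collapse exactly when $0<q<D+1$. The last term of Eq.~\eqref{eq:v} then becomes $(D+1)\gamma\|v\|^{q/(D+1)}$. Up to a constant factor, this is the weight decay term for the real ``depth'' $2(D+1)/q-1>1$. No argument after Eq.~\eqref{eq:v} has used that the depth is an integer. Theorem~\ref{thm:main} therefore holds in this whole range, with $s=q/(2D+2-q)$ in Eq.~\eqref{eq:kappan}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:law}}
\textit{Proof}. (a) By the explicit formula for Jacobi polynomials \cite[Eq.~(4.3.2)]{sz}, the eigenvalues of $\mu_n^*$ are the roots of
\[
\sum_{r=0}^n\binom{n-s}{n-r}\binom{n+s-1}{r}(-a)^r .
\]
For $n=2$, the roots have sum $2(2-s)/s$ and product $(1-s)(2-s)/(s(1+s))$. Therefore
\[
\frac{(\kappa_2-1)^2}{\kappa_2}=\frac{(a_1+a_2)^2}{a_1a_2}-4=\frac8{s(1-s)}=\frac{8D^2}{D-1}.
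\]
Since $(\kappa-1)^2/\kappa$ is increasing for $\kappa\geq1$, the condition $\kappa\leq\kappa_2$ is Eq.~\eqref{eq:unique}.

(b) Write $u_n=\cos\vartheta_+$ and $u_1=-\cos\vartheta_-$, so that $\kappa_n=\cot^2(\vartheta_+/2)\cot^2(\vartheta_-/2)$. For $s=1/2$, the polynomial $P_n^{(-s,s-1)}$ is a multiple of the Chebyshev polynomial $T_n$, and $\vartheta_\pm=\pi/(2n)$. Hence $\kappa_n=\cot^4\frac\pi{4n}$, and $\kappa_n<\kappa$ is equivalent to $n<\pi/(4\arctan\kappa^{-1/4})$.

(c) If $\cos\vartheta$ is the largest zero of $P_n^{(\alpha,\beta)}$ with $\alpha,\beta>-1$ fixed, then $n\vartheta\to{\rm j}_\alpha$ \cite[Theorem 8.1.2]{sz}. Since $P_n^{(\alpha,\beta)}(-u)=(-1)^nP_n^{(\beta,\alpha)}(u)$, we get $n\vartheta_+\to{\rm j}_{-s}$ and $n\vartheta_-\to{\rm j}_{s-1}$. Thus $\kappa_n\sim16n^4/({\rm j}_{-s}\,{\rm j}_{s-1})^2$, and inverting this relation gives the claim. $\square$

\subsection{Proof of Theorem~\ref{thm:nonlinear}}
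\textit{Proof}. Write $\delta=t^{D+1}$, and replace $\theta$ by $t\theta$ and $\gamma$ by $t^{2D}\gamma$. After division by $\delta^2$, the training loss is
\[
\ell_t(\theta,\gamma)=\E\big(t^{-(D+1)}f_{t\theta}(x)-y\big)^2+\gamma\|\theta\|^2 .
\]
Let $t\to0$ and $\theta_t\to\theta$. By induction over the layers, $t^{-(D+1)}f_{t\theta_t}(x)$ converges pointwise to $\phi'(0)^D$ times the output of the linear net. It is bounded by a constant times $\|x\|\prod_l\|\epsilon^{(l)}\|$, which is square integrable. By dominated convergence, $\ell_t$ converges uniformly on bounded sets to the loss $\ell_0$ of the linear net on the data $(\phi'(0)^Dx,y)$. The spectrum of these data is a rescaling of the original one, so $\ell_0$ has $n$ first-order transitions. For every $t\geq0$, global minima exist and satisfy $\|\theta\|^2\leq\E[y^2]/\gamma$. Hence any limit of minima of $\ell_t(\cdot,\gamma)$, as $t\to0$ and $\gamma\to\gamma_0>0$, is a minimum of $\ell_0(\cdot,\gamma_0)$.

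Fix a first-order transition $\gamma_0$ of $\ell_0$. On the minima at $\gamma_0$, the quantity $\|\theta\|^2=(D+1)b^2$ takes finitely many values, and at least two. Choose $r$ strictly between the extreme values and different from all of them. Take an interval $[\gamma_-,\gamma_+]$ with $\gamma_0$ in its interior, so short that no minimum of $\ell_0$ over it has $\|\theta\|^2=r$. The intervals for different $\gamma_0$ can be taken disjoint. The norm of a minimum is nonincreasing in $\gamma$, as one sees by adding two optimality inequalities. So all minima have $\|\theta\|^2>r$ at $\gamma_-$, and $\|\theta\|^2<r$ at $\gamma_+$. By the previous paragraph and compactness, these three properties also hold for $\ell_t$ when $t$ is small.

Fix such a $t$. The values of $\gamma\in[\gamma_-,\gamma_+]$ having a minimum with $\|\theta\|^2\geq r$ form a nonempty closed set, and so do those having a minimum with $\|\theta\|^2\leq r$. The two sets cover the interval, so they meet. At a common point there are two minima of different norms, since $\|\theta\|^2=r$ is excluded. The concave function $\min_\theta\ell_t(\theta,\cdot)$ then has two supporting lines of different slopes, and its derivative jumps. Each of the $n$ intervals thus contains a first-order transition. $\square$

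\end{document}
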